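# Multi-Agent Reinforcement Learning for Constrained Markov Decision Processes with a Duality Gap: Last-Iterate Global Convergence at Rate 1/t for Tame Policies, and Impossibility for Smooth Ones

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work studies networked agents that minimize a long-run average cost under several system-level constraints, using independent parametrized policies. The problem is nonconvex and may have a duality gap. The consensus-based primal-dual method of Cui, Jia, and Guan reaches a local equilibrium, provided that the policy responds uniquely and continuously to the multiplier. We develop two algorithms that need no such condition. The first is model-free and shares no policy parameters. It approaches the set of global solutions on every feasible instance, and attains the rate $\tilde O(1/t)$ on regular ones. The second applies to tame policy classes, which include tabular policies and the usual smooth neural networks. On every feasible instance, however degenerate, its last iterate converges to one global solution. Its mean-square error, expected optimality gap, and expected violation are $O(1/t)$. We also prove that this rate is optimal, and that for some infinitely differentiable policy class no algorithm converges to a solution on all instances.**

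***Index Terms*—Reinforcement learning, Multi-agent, Constrained Markov decision process, Last-iterate convergence, O-minimal structure.**

## I. Introduction

Robot teams and power networks must often optimize a common objective within safety or resource limits. Such tasks are modeled as constrained multi-agent Markov decision processes (CMAMDPs). When the dynamics are unknown and each agent sees only its own costs, the policies must be learned through interaction and local communication.

Cui, Jia, and Guan [1] proposed a consensus-based primal-dual algorithm for this task. Their Theorems 1 and 2 state that the local multipliers reach consensus and converge to the stable set of an ordinary differential equation. Convergence rests on their Assumption 6: for each multiplier, the actor has a unique stable equilibrium, whose constraint value is continuous in the multiplier. They observe that this can fail even for tabular policies. Their result is local and has no rate, and their Remark 2 leaves feasibility under several constraints unresolved.

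There is also a structural obstacle. With independent policies, strong duality can fail [2], [3]. Solving the dual problem exactly therefore need not produce an optimal feasible policy.

This article makes three contributions. First, we develop a model-free algorithm whose limit points are all feasible and globally optimal, for any number of constraints (Theorem 1). On regular instances it attains the rate $\tilde O(1/t)$ (Theorem 2). Second, for tame policy classes we remove every regularity condition on the instance (Theorem 3, our main result). Convergence to a single global solution at rate $O(1/t)$ then requires no uniqueness, constraint qualification, or strong duality. Third, we show that this rate cannot be improved, and that tameness cannot be replaced by smoothness (Theorems 4 and 5).

The guarantees are for new algorithms, not for the unchanged algorithm of [1]. The constants in the $1/t$ rates depend on the instance and may be very large. We make no polynomial-time claim.

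## II. Literature Review

For a single agent, constrained problems are classically treated by actor-critic methods [4] and adaptive control [5]. Recent work gives an averaged expected gap and violation of $\tilde O(T^{-1/2})$, up to approximation errors [6], as well as last-iterate guarantees [7]. The closest fast rate is due to Jiang and Ye [8]. They obtain an instance-dependent sample complexity of $\tilde O(1/\epsilon)$ for tabular problems, under Slater's condition and without nondegeneracy, by identifying a basis of the occupation-measure linear program. Product policies and general parametrizations admit no such program.

For networked agents, the consensus actor-critic method [9] is extended to constraints in [1] and [10], with convergence to an equilibrium. The methods in [11], [12] find approximate stationary points, and those in [3], [13] find approximate Nash policies. Fan, Cao, and Wei [14] prove $O(T^{-1/5})$ bounds on a squared stationarity residual and on the violation of a mixture policy. The global bounds in [2] contain nonvanishing gap terms. None of these results gives convergence of the last iterate to a globally optimal product policy.

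Many of our ingredients are known. They include gossip that preserves averages in expectation [15], likelihood-ratio gradients [16], random search [17], penalty multipliers [18], active-set identification [19], and stochastic sequential quadratic programming [20], [21]. Moving an estimate onto a nearby smaller model is the idea of Hodges' estimator [22]. To our knowledge, it is new to apply this idea to a stratification of the solution map, and so obtain a $1/t$ rate on every nonconvex instance.

## III. Problem Formulation

There are $N$ agents, a finite state space $\mathcal S$, a finite action space $\mathcal A=\prod_i\mathcal A^i$, and an unknown kernel $P$. At time $t$, agent $i$ observes $s_t$, draws $a^i_t\sim\pi^i_{\theta^i}(s_t,\cdot)$ independently of the others, and receives $h^i_t=h^i(s_t,a_t)$. Here $h^i=(c^i,g^i)\in\mathbb R\times\mathbb R^m$, with coordinates $0,\dots,m$.

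The parameter $\theta^i$ lies in a compact convex set $\Theta^i$. Passing to its affine hull, we take $\Theta^i$ to have nonempty interior. Write $\Theta=\prod_i\Theta^i$, $\pi_\theta=\prod_i\pi^i_{\theta^i}$, and $\bar h=N^{-1}\sum_ih^i=(\bar c,\bar g)$. We exclude the trivial case $\dim\Theta=0$.

**Assumption 1.** *Each $\pi^i_{\theta^i}(s,a^i)$ is positive and $C^1$ in $\theta^i$. The state transition matrix $P^\theta$ is irreducible and aperiodic for every $\theta$.*

The matrices $P^\theta$ have a common support, on which their entries are bounded below. Hence their stationary distributions $d_\theta$ satisfy, for some $\gamma<1$ and uniformly in $\theta,s,a$,

$$|(P^\theta)^l(s,\cdot)-d_\theta|\le C\gamma^l,\qquad d_\theta(s)\pi_\theta(s,a)\ge 1/C. \tag{1}$$

Define $H(\theta)=(J(\theta),G(\theta))=\sum_{s,a}d_\theta(s)\pi_\theta(s,a)\bar h(s,a)$. Since $d_\theta$ is rational in $P^\theta$, the map $H$ is as smooth as the policies. The agents know $N$ and a threshold $b\in\mathbb R^m$, and wish to solve

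$$V(b)=\min\{J(\theta):\theta\in\Theta,\ G(\theta)\le b\}. \tag{2}$$

Let $\Theta^*$ be the set of global solutions. For infeasible thresholds, put $V=1+\max_\Theta J$.

**Assumption 2.** *Problem (2) is feasible.*

Let $L(\theta,\lambda)=J(\theta)+\lambda^\top(G(\theta)-b)$. A *Karush–Kuhn–Tucker (KKT) multiplier* of a feasible $\theta$ is a vector $\lambda\ge0$ with $\lambda^\top(G(\theta)-b)=0$ and $\langle\nabla_\theta L(\theta,\lambda),\theta'-\theta\rangle\ge0$ for all $\theta'\in\Theta$. For $\theta^*\in\Theta^*$, define

$$\mathcal R_T=\mathbb E\sum_{t<T}\big(\bar h(s_t,a_t)-H(\theta^*)\big).$$

Coordinate $0$ is the regret. The other coordinates bound the expected cumulative violations from above. As usual, errors of opposite signs may cancel in these expectations, so we also bound mean-square errors.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L^q$ norm, and $A^+$ is the pseudoinverse. Constants $C$ may depend on the instance but not on time. The notation $\tilde O$ hides an absolute power of $\ln t$, or of the stage index $k$.

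## IV. Main Results

We first construct the estimators used by both algorithms. We then present the model-free Algorithm 1, followed by Algorithm 2 for tame policies.

### A. Preliminaries

Agent $i$ hears agent $j$ at time $t$ if $W_t(i,j)>0$. Let $Q=\mathbf I-\mathbb 1\mathbb 1^\top/N$.

**Assumption 3.** *The nonnegative matrices $W_t$ are independent of one another and of the other sources of randomness. They satisfy $W_t\mathbb 1=\mathbb 1$, $\mathbb 1^\top\mathbb EW_t=\mathbb 1^\top$, and $\|\mathbb E[W_t^\top QW_t]\|\le\varrho$ for some $\varrho\in(0,1)$.*

This is the network model of [1] with independence made explicit. The analysis there likewise applies the moment bound conditionally on the past.

The routine $\mathrm{Avg}_n$ takes local inputs $y^i_0,\dots,y^i_{n-1}$, with time counted from the start of the call. From private initial values with $|x^i_0|\le1$, it runs

$$x^i_{t+1}=\sum_jW_t(i,j)(x^j_t+y^j_t),\qquad 0\le t<n. \tag{3}$$

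Agent $i$ then takes the value $x^i_n/n$. For $n$ further steps, it replaces its value by the coordinatewise maximum of that value and those it hears. The final value is its output.

We call an estimate *$n$-accurate with constant $C$* if its error $\xi$, conditionally on the history before the estimation starts, satisfies

$$\|\xi\|_q\le Cq^2n^{-1/2}\quad(q\ge2),\qquad|\mathbb E\xi|\le C/n. \tag{4}$$

Markov's inequality with $q=k\ge2$ then gives

$$\Pr\big(|\xi|>e^3Ck^2n^{-1/2}\big)\le e^{-3k}. \tag{5}$$

**Lemma 1.** *Let the inputs be bounded by $Y\ge1$ and independent of the matrices used in the call. Each output is an $n$-accurate estimate of $(nN)^{-1}\sum_{t,j}y^j_t$, with constant $CY$. All outputs coincide with probability at least $1-Ce^{-n/C}$.*

*Proof.* Condition on the inputs and treat one coordinate. Put $\Phi_{t,u}=W_{t-1}\cdots W_u$. Since $QW_t=QW_tQ$, we have $\mathbb E|Q\Phi_{t,u}y|^2\le\varrho^{t-u}|y|^2$. Also $|Q\Phi_{t,u}y|\le\sqrt N|y|$, so $\|Q\Phi_{t,u}y\|_q\le\sqrt N\varrho^{(t-u)/q}|y|$. Summing over the inputs gives

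$$\|Qx_t\|_q\le CYq. \tag{6}$$

The network means satisfy

$$\bar x_{t+1}-\bar x_t-\bar y_t=N^{-1}\mathbb 1^\top W_tQ(x_t+y_t).$$

The right side is a martingale difference, because $\mathbb 1^\top\mathbb E[W_t]Q=0$. By (6) and fact (A1) of the Appendix, its sum has $L^q$ norm at most $CYq^2\sqrt n$. Each output is within $2|Qx_n|/n$ of $\bar x_n/n$. This proves (4).

Since $\mathbb E\Phi_{t,u}$ is column stochastic, the second-moment bound also gives

$$|\mathbb E\Phi_{t,u}(i,j)-1/N|\le\varrho^{(t-u)/2}. \tag{7}$$

Over a block of sufficiently large fixed length, $\Phi(i,j)$ is therefore positive with probability at least $1/(2N)$. In that case a time-ordered path leads from $j$ to $i$. Disjoint blocks are independent, and a union bound over $(i,j)$ finishes the proof. □

Fix $k$ and put $\ell=k^2$. Suppose the agents hold $\theta$ fixed and run $\mathrm{Avg}_n$ on $y^i_t=h^i_t$, with $n=2\ell\,2^k$. With $\psi^i_t=\nabla_{\theta^i}\ln\pi^i_{\theta^i}(s_t,a^i_t)$, agent $i$ can form

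$$\hat D^i=2^{-k}\sum_{\tau\in\{\ell,3\ell,\dots,n-\ell\}}(x^i_{\tau+\ell}-x^i_\tau)(\psi^i_\tau)^\top. \tag{8}$$

**Lemma 2.** *Let $\theta$ be held fixed. The following hold uniformly in $\theta$ and the initial state.*

*(a) For any $n$, the output of $\mathrm{Avg}_n$ on the costs is an $n$-accurate estimate of $H(\theta)$.*

*(b) The matrix $\hat D^i$ is a $2^k$-accurate estimate of $D^i=\partial H/\partial\theta^i$, with constant $Ck^2$.*

*Proof.* By (1) and the Poisson equation, a centered sum of a bounded function of $(s_t,a_t)$ is a martingale with bounded increments plus a bounded remainder. Thus (A1) and Lemma 1 give (a).

For (b), the policy gradient theorem [16] states that

$$D^i=\sum_{l\ge0}\mathbb E_{s_0\sim d_\theta}[\bar h(s_l,a_l)(\psi^i_0)^\top].$$

Let $\mathbb E'$ denote expectation given the history at time $\tau-\ell$. The score $\psi^i_\tau$ is centered given the trajectory up to $s_\tau$ and all communication matrices. It is therefore uncorrelated with $x_\tau$ and with $\Phi_{\tau+\ell,\tau}x_\tau$. The conditional mean of a summand in (8) is then

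$$\sum_{l<\ell}\sum_j\mathbb E[\Phi_{\tau+\ell,\tau+l}(i,j)]\;\mathbb E'[h^j_{\tau+l}(\psi^i_\tau)^\top].$$

The last factor is $O(\gamma^l)$ by (1). Enlarge $\gamma$ so that $\gamma\ge\sqrt\varrho$. By (7), replacing the first factor by $1/N$ costs $O(\ell\gamma^\ell)$. Replacing the law of $s_\tau$ by $d_\theta$ and extending the sum to infinity costs $O(\gamma^\ell)$. The conditional bias is thus $O(k^22^{-k})$.

By (6), each summand has $L^q$ norm at most $C(\ell+q)$. Applying (A1) to the conditionally centered summands proves (b). □

### B. Model-free primal-dual updating

Algorithm 1 alternates a short random search with long primal-dual iterations. Each agent uses its own copies of the estimates. Initially, $\theta^i\in\Theta^i$ is arbitrary and $\lambda^i=0$.

---

**Algorithm 1** Model-free algorithm based on consensus

For $k=3,4,\dots$, set $\eta=1/\ln k$ and $\rho=\eta^{-12}$, and do the following.

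1. **Search Step.** Perform $k^2$ trials. In each, agent $i$ privately draws a uniform point of $\Theta^i$ and plays it, while $\mathrm{Avg}_{k^5}$ estimates $(J,G)$. Let $z^i_k$ be its draw in the first trial that minimizes $\hat J+\frac\rho2|[\hat G-b]_+|^2$. With the estimates of that trial, set
$$\mu^i_k=\rho[\hat G-b]_+,\qquad I=\{j:\hat G_j\ge b_j-\eta^2\}.$$
2. **Localization Step.** If $\Theta^i$ is a polytope, let $F^i$ be a face of least dimension within distance $\eta^2$ of $z^i_k$. Otherwise let $F^i=\Theta^i$. Let $\Pi^i$ be the orthogonal projector onto the direction space of $F^i$. Project $\theta^i$ onto $K^i=\{\vartheta\in F^i:|\vartheta-z^i_k|\le\eta^2\}$.
3. Repeat the following $k^2$ times, always playing the current $\theta$.
   - **Critic Step.** Run $\mathrm{Avg}_{2k^22^k}$ on the costs to obtain $\hat H=(\hat J,\hat G)$ and $\hat D^i$.
   - **Consensus Step.** Run $\mathrm{Avg}_{2^k}$ on the constant inputs $N\hat D^i\Pi^i(\hat D^i)^\top$ to obtain $\hat\Gamma$.
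   - **Dual Step.** Set $\lambda^i_I=\hat\Gamma_{II}^+\big(\eta^{-1}(\hat G_I-b_I)-\hat\Gamma_{I0}\big)$, clipped coordinatewise to $[-k,k]$. Set the other coordinates to zero.
   - **Actor Step.** Set $\theta^i\leftarrow\mathrm{Proj}_{K^i}\big[\theta^i-\eta\Pi^i(\hat D^i)^\top(1,\lambda^i)\big]$.

---

The Dual Step chooses the multiplier for which the Actor Step satisfies the linearized active constraints. The coarser multiplier $\mu^i_k$ converges under weaker hypotheses. We write $\theta_t$ and $\lambda^i_t$ for the values of the variables at time $t$. The Search Steps occupy only $\tilde O(1)$ of the first $T$ time steps.

**Remark 1.** *No agent needs the actions, parameters, or policy class of another. Messages have at most $(m+1)^2$ entries. After division by $t$, recursion (3) is the cost-tracking recursion of [1] with step size $1/(t+1)$. We claim no formal privacy guarantee.*

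### C. Stratified primal-dual updating

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products, and projections. Its members in $\mathbb R$ are finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable* or *tame*.

**Assumption 4.** *The sets $\Theta^i$ and the maps $\theta^i\mapsto\pi^i_{\theta^i}$ are definable in one o-minimal structure and are known to all agents. As in [1], joint actions are observed.*

Definability holds for all analytic policies on compact semialgebraic sets [29]. Examples are tabular policies, log-linear policies, and softmax networks with tanh, sigmoid, or softplus units. The assumption does not restrict the dynamics or the costs.

Let $\mathcal M$ be the closed set of all tables $M=(P,\bar c,\bar g-b)$ in which $P$ is a stochastic kernel. Call $M$ *admissible* if its chains $P^\theta$ are irreducible and its problem (2) is feasible. Optimality and the KKT conditions are first-order statements about definable objects. By (A3), there is a definable map $\sigma:\mathcal M\to\Theta\times\mathbb R^m_+$ with the following values.

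- If $M$ is admissible and some global solution has a KKT multiplier, then $\sigma(M)$ is such a pair.
- For other admissible $M$, it is a global solution paired with $0$.
- For inadmissible $M$, it is a fixed default value.

The map $\sigma$ is in general discontinuous, so it cannot simply be evaluated at an estimate. The next lemma supplies a substitute.

**Lemma 3.** *There are closed definable sets $\emptyset=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_{\dim\mathcal M}=\mathcal M$ with the following property. If $M\in X_d\setminus X_{d-1}$, then on a Euclidean ball around $M$ the nearest-point map $\mathrm{Proj}_{X_d}$ is single-valued, and $\Sigma=\sigma\circ\mathrm{Proj}_{X_d}$ is $C^2$ with bounded first and second derivatives.*

*Proof.* We descend from $\mathcal M$. Suppose $X_d$ is closed and definable, with dimension at most $d$. By (A3), partition it into finitely many definable $C^3$ submanifolds on which $\sigma$ is $C^3$. Take the pieces of dimension less than $d$, together with the frontiers $\overline Z\setminus Z$ of all pieces $Z$. Let $X_{d-1}$ be the closure of their union. By (A3), it has dimension less than $d$, and it is empty if $d=0$.

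A point of $X_d\setminus X_{d-1}$ lies in one $d$-dimensional piece and in the closure of no other. Near this point, $X_d$ coincides with that piece. The claim follows from (A4). □

The map $\sigma$ and the sets $X_d$ depend only on the policy class and on $m$. They are fixed before learning begins.

---

**Algorithm 2** Stratified algorithm based on consensus

Initialize as in Algorithm 1. For $k=1,2,\dots$, set $n=2^k$ and $r_k=k^32^{-k/2}$, and do the following while playing the current $\theta$.

1. **Critic Step.** Over $n$ steps, record the empirical kernel $\hat P$ and the local cost table. For unvisited pairs, use a uniform row and zero costs.
2. **Consensus Step.** Run $\mathrm{Avg}_n$ with the local tables as constant inputs. Together with $\hat P$ and $b$, the output defines $\hat M^i\in\mathcal M$.
3. **Projection Step.** Find the least $d$ with $\mathrm{dist}(\hat M^i,X_d)\le r_k$. Let $\tilde M^i$ be the lexicographically first nearest point in $X_d$.
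4. **Actor and Dual Step.** Compute $(\vartheta,\lambda)=\sigma(\tilde M^i)$. Set $\theta^i=\vartheta^i$ and $\lambda^i=\min(\lambda,k\mathbb 1)$.

---

**Remark 2.** *Algorithm 2 needs no prior model, but it estimates one, and each agent can reconstruct the joint policy. For explicitly given semialgebraic classes, $\sigma$ and $X_d$ can be computed by cylindrical algebraic decomposition. For general tame classes, we assert only their existence.*

## V. Theoretical Analysis

Assumptions 1–3 hold throughout this section.

### A. Convergence of Algorithm 1

**Theorem 1.** *Algorithm 1 satisfies the following almost surely.*

*(a) In all sufficiently late stages, the agents hold identical multipliers $\mu^i_k$ and identical multipliers $\lambda^i$.*

*(b) $\mathrm{dist}(\theta_t,\Theta^*)\to0$.*

*(c) If $V$ is differentiable at $b$, as it is for almost every $b$, then $\mu^i_k\to-\nabla V(b)$. This vector is a KKT multiplier of every global solution.*

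*Proof.* Part (a) follows from Lemma 1 and the Borel–Cantelli lemma.

Put $U_\rho=J+\frac\rho2|[G-b]_+|^2$ and $\delta=k^{-1/(2\dim\Theta)}$. By convexity of $\Theta$, a trial falls within $\delta$ of a fixed minimizer of $U_\rho$ with probability at least $k^{-1/2}/C$. Let $\mathcal E_k$ be the event that some trial does so, that the agents agree on all trial estimates, and that these estimates have errors at most $Ck^{-1/2}$. Lemmas 1 and 2, with (5), give $\Pr(\mathcal E_k^c)\le C4^{-k}$. Hence $\mathcal E_k$ holds eventually, almost surely.

The function $U_\rho$ is $C\rho$-Lipschitz, and $\rho^2\delta\to0$. On $\mathcal E_k$, therefore,

$$U_\rho(z_k)\le\min U_\rho+C\rho\delta=\min U_\rho+o(1/\rho). \tag{9}$$

Let $u=[G(z_k)-b]_+$. Since $\min U_\rho\le V(b)$, we obtain

$$J(z_k)\le V(b)+o(1/\rho),\qquad|u|\le C\rho^{-1/2}. \tag{10}$$

By compactness, $\mathrm{dist}(z_k,\Theta^*)\to0$, uniformly on the events $\mathcal E_k$. The iterates produced in stage $k$ are within $\sqrt N\eta^2$ of $z_k$. This proves (b).

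The function $V$ is nonincreasing in each coordinate, so it is differentiable almost everywhere by (A2). Let $\lambda^*=-\nabla V(b)\ge0$. Then

$$J(z_k)\ge V(b+u)=V(b)-\lambda^{*\top}u+o(|u|),$$

$$\min U_\rho\le V(b+\lambda^*/\rho)+\frac{|\lambda^*|^2}{2\rho}=V(b)-\frac{|\lambda^*|^2}{2\rho}+o(1/\rho).$$

Substituting into (9) gives $|\rho u-\lambda^*|^2=o(1+\rho|u|)$, so $\rho u\to\lambda^*$. Moreover, $|\mu^i_k-\rho u|\le C\rho k^{-1/2}\to0$.

Finally, take $\theta^*\in\Theta^*$. If $G_j(\theta^*)<b_j$, then a small decrease of $b_j$ leaves $V$ unchanged, so $\lambda^*_j=0$. Also $J(\theta)\ge V(b+G(\theta)-G(\theta^*))$ on $\Theta$, with equality at $\theta^*$. Differentiating along segments from $\theta^*$ gives the KKT inequality. □

Theorem 1 yields consensus, convergence, and feasibility without Assumption 6 of [1]. To obtain a rate for Algorithm 1, we impose the following regularity condition.

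**Assumption 5.** *The sets $\Theta^i$ are polytopes and the policies are $C^3$. There are $\theta^*\in\Theta^*$ and $\kappa>0$ with the following properties.*

*(5.1) $J(\theta)\ge J(\theta^*)+\kappa|\theta-\theta^*|^2$ for every feasible $\theta$.*

*(5.2) Let $F$ be the smallest face of $\Theta$ containing $\theta^*$, let $\Pi$ project onto its direction space, and let $I^*$ be the set of active constraints. Then $A=DG_{I^*}(\theta^*)\Pi$ has full row rank.*

This assumption allows a duality gap and other local minima. By the constraint qualification (5.2), $\theta^*$ has a KKT multiplier $\lambda^*$. It is the only vector supported on $I^*$ with $\Pi\nabla_\theta L(\theta^*,\lambda^*)=0$.

**Theorem 2.** *Under Assumption 5, Algorithm 1 satisfies $(\theta_t,\lambda^i_t)\to(\theta^*,\lambda^*)$ almost surely. Moreover, $|\mathcal R_T|=\tilde O(1)$ and*

$$\mathbb E|\theta_t-\theta^*|^2+\mathbb E|\lambda^i_t-\lambda^*|^2+|\mathbb EH(\theta_t)-H(\theta^*)|=\tilde O(1/t).$$

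*Proof.* Throughout, $k$ exceeds a deterministic constant.

*Step 1: localization.* Work on $\mathcal E_k$. By (5.2), some $\theta'\in F$ has $DG_{I^*}(\theta^*)(\theta'-\theta^*)<0$. Since $z_k$ is close to $\theta^*$, the point $z'=z_k+C|u|(\theta'-z_k)$ is feasible for a suitable $C$. By (5.1) and (10), $\kappa|z'-\theta^*|^2\le C\rho^{-1/2}$. Hence $|z_k-\theta^*|\le C\eta^3$.

It follows that $I=I^*$ and $\prod_iF^i=F$. Also, $K=\prod_iK^i$ contains every point of the affine hull of $F$ within $\eta^2/2$ of $\theta^*$. For $\theta\in K$, the error $e=\theta-\theta^*$ satisfies $e=\Pi e$ and $|e|\le C\eta^2$.

*Step 2: noise.* In one iteration, let $\xi$ collect $\hat H-H$, all $\hat D^i-D^i$, and $\hat\Gamma-\sum_i\hat D^i\Pi^i(\hat D^i)^\top$, using agent 1's copies of $\hat H$ and $\hat\Gamma$. For $2\le q\le k$, Lemma 2 shows that the input bound $Y=1+N\max_i|\hat D^i|^2$ has $\|Y\|_q\le C$. Lemmas 1 and 2 then give

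$$\|\xi\|_q\le Ck^2q^22^{-k/2},\qquad|\mathbb E\xi|\le Ck^22^{-k}. \tag{11}$$

Let $\mathcal G_k$ be the event that $\mathcal E_k$ holds, that all calls of stage $k$ end in agreement, and that all its iterations have $|\xi|\le k^52^{-k/2}$. Markov's inequality with $q=k$ gives $\Pr(\mathcal G_k^c)\le C4^{-k}$.

*Step 3: one iteration.* Work on $\mathcal G_k$. By (5.2), the unclipped quantity $\eta(\lambda^i-\lambda^*)$ is a $C^2$ function of $(e,\xi)$ near zero. It is affine in $\eta$ and vanishes at $(e,\xi)=0$. Thus

$$|\lambda^i-\lambda^*|\le C(|e|+|\xi|)/\eta, \tag{12}$$

and clipping is inactive. The new error before projection, $\tilde e$, is likewise $C^2$ in $(e,\xi)$ and affine in $\eta$.

Put $A_\theta=DG_I(\theta)\Pi$. For $\xi=0$, the update reads

$$\tilde e=e-A_\theta^+(G_I(\theta)-b_I)-\eta(\Pi-A_\theta^+A_\theta)\nabla_\theta L(\theta,\lambda^*).$$

Here we used that $\Pi-A_\theta^+A_\theta$ annihilates the gradients of the active constraints. Let $\Omega=\Pi-A^+A$ and $S=\Pi\nabla^2_\theta L(\theta^*,\lambda^*)\Pi$. Since $\Pi\nabla_\theta L(\theta^*,\lambda^*)=0$, Taylor's formula gives

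$$\tilde e=Be+\Xi\xi+O(|e|^2+|\xi|^2),\qquad B=\Omega(\mathbf I-\eta S), \tag{13}$$

uniformly in $\eta$, where $\Xi$ is deterministic and bounded.

The matrix $\Omega$ projects onto the tangent space at $\theta^*$ of the manifold $\{\theta\in F:G_I(\theta)=b_I\}$. Near $\theta^*$ this manifold is feasible, and $J=L(\cdot,\lambda^*)$ on it. Therefore (5.1) gives $\Omega S\Omega\succeq2\kappa\Omega$. Consequently $BB^\top\preceq(1-4\kappa\eta+C\eta^2)\Omega$, and $\|B\|\le1-\kappa\eta$.

*Step 4: pathwise error.* Projection onto $K$ does not increase the distance to $\theta^*$. On $\mathcal G_k$, the next error $e'$ thus satisfies

$$|e'|\le(1-\kappa\eta/2)|e|+C|\xi|.$$

After $k^2$ iterations, $|e|=\tilde O(2^{-k/2})$. On $\mathcal G_{k-1}\cap\mathcal G_k$, this bound holds throughout stage $k$, so every projection in that stage is inactive. Together with (12), clipping, and the Borel–Cantelli lemma, this proves almost sure convergence and mean-square errors of order $\tilde O(2^{-k})$.

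*Step 5: mean error.* Define $R=e'-Be-\Xi\xi$ on the whole probability space. On $\mathcal G_{k-1}\cap\mathcal G_k$, we have $|R|=\tilde O(2^{-k})$ by (13). Elsewhere $|R|\le C(1+|\xi|)$. The Cauchy–Schwarz inequality and (11) give

$$|\mathbb Ee'|\le(1-\kappa\eta)|\mathbb Ee|+\tilde O(2^{-k}).$$

Hence $|\mathbb Ee|=\tilde O(2^{-k})$ at the end of stage $k$. The next Localization Step changes the mean by $O(4^{-k})$, so the bound persists through stage $k+1$. Therefore

$$|\mathbb EH(\theta)-H(\theta^*)|\le C(|\mathbb Ee|+\mathbb E|e|^2)=\tilde O(2^{-k}).$$

Times in stage $k$ satisfy $2^{k-1}\le t\le Ck^42^k$, which gives the stated rates.

By (1), the expected sum of $\bar h(s_t,a_t)-H(\theta)$ is bounded over any scheduled interval on which $\theta$ is held fixed. Stage $k$ has $O(k^2)$ such intervals and spends $2k^7$ steps searching. It thus contributes $\tilde O(1)$ to $\mathcal R_T$, and there are $O(\ln T)$ stages. □

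The next proposition shows that Assumption 5 is typical. It adapts the genericity arguments of [24], [25]. It covers tabular policies with a positive probability floor, and log-linear policies with nonredundant features.

**Proposition 1.** *Let each $\Theta^i$ be a polytope. Let $\theta^i\mapsto\pi^i_{\theta^i}$ be $C^\infty$ and injective, with injective derivative. Fix $P$ and the $g^i$. For almost every feasible $b$, Assumption 5 holds for almost every cost table $c=(c^i(s,a^i))$.*

*Proof.* Apply Sard's theorem to each $G_I$ on the relative interior of each face. For almost every $b$, the rank condition (5.2) then holds at every feasible point.

Write $J(\theta)=\langle c,f(\theta)\rangle$, where $f(\theta)=(d_\theta(s)\pi^i_{\theta^i}(s,a^i)/N)_{i,s,a^i}$. The policies are recovered from $f$ by normalization, so the hypotheses give $|f(\theta)-f(\theta')|\ge|\theta-\theta'|/C$.

The optimal value $v(c)$ is concave in $c$. By (A2), for almost every $c$ and all small $w$, we have $v(c+w)\ge v(c)+\langle w,f^*\rangle-C|w|^2$, where $f^*=\nabla v(c)$. For feasible $\theta$, take $w=\epsilon(f^*-f(\theta))$ with a small fixed $\epsilon>0$. Then

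$$J(\theta)\ge v(c+w)-\langle w,f(\theta)\rangle\ge v(c)+\tfrac\epsilon2|f(\theta)-f^*|^2.$$

Thus $f(\theta^*)=f^*$ at any solution, and (5.1) follows. □

### B. Convergence of Algorithm 2

We now drop Assumption 5.

**Theorem 3.** *Under Assumptions 1–4, let $M$ be the true model and $(\theta^*,\lambda^*)=\sigma(M)$. Thus $\theta^*$ is a global solution, and $\lambda^*$ is a KKT multiplier of $\theta^*$ whenever any global solution has one. Algorithm 2 satisfies the following.*

*(a) Almost surely, the multipliers eventually agree, and $|\theta_t-\theta^*|+|\lambda^i_t-\lambda^*|=O(t^{-1/2}\ln^3t)$.*

*(b) $\mathbb E|\theta_t-\theta^*|^2+\mathbb E|\lambda^i_t-\lambda^*|^2\le C/t$.*

*(c) $|\mathbb EJ(\theta_t)-V(b)|\le C/t$ and $\mathbb EG(\theta_t)\le b+(C/t)\mathbb 1$.*

*(d) $|\mathcal R_T|\le C\ln T$ for $T\ge2$.*

*Proof.* We first show that $\hat M^i$ is $n$-accurate. Fix $(s,a)$. Let $\nu$ be its number of visits in the Critic Step, and put $f=d_\theta(s)\pi_\theta(s,a)$ and $\zeta=1-\nu/(nf)$. As in Lemma 2(a), $\|\zeta\|_q\le Cqn^{-1/2}$.

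Let $\Delta=\hat P(\cdot|s,a)-P(\cdot|s,a)$. The vector $\nu\Delta$ is a sum of $n$ bounded martingale differences, and

$$\Delta=\frac{\nu\Delta}{nf}+\zeta\Delta.$$

Since $\Delta$ is bounded and $f\ge1/C$, this gives $\|\Delta\|_q\le Cqn^{-1/2}$. It then gives $|\mathbb E\Delta|\le\|\zeta\|_2\|\Delta\|_2\le C/n$. A recorded cost is wrong only if $\nu=0$, in which case $\zeta=1$. Its error is thus at most $C\min(|\zeta|,\zeta^2)$. Adding the averaging error from Lemma 1 proves $n$-accuracy.

Put $\xi=\hat M^1-M$. Let $\mathcal H_k$ be the event that all $\hat M^i$ agree and $|\xi|\le r_k$. By (5) and Lemma 1, $\Pr(\mathcal H_k^c)\le C4^{-k}$.

Let $d$ be the index with $M\in X_d\setminus X_{d-1}$. As $X_{d-1}$ is closed, $\mathrm{dist}(M,X_{d-1})>2r_k$ for large $k$. On $\mathcal H_k$, the estimate is then within $r_k$ of $X_d$ and farther than $r_k$ from $X_{d-1}$. Every agent selects this $d$. For large $k$, Lemma 3 applies and clipping is inactive, so the new iterates are

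$$(\theta,\lambda^i)=\Sigma(M+\xi)=(\theta^*,\lambda^*)+D\Sigma(M)\xi+O(|\xi|^2). \tag{14}$$

The Borel–Cantelli lemma gives (a). The mean-square error is at most $C\,\mathbb E|\xi|^2+Ck^2\Pr(\mathcal H_k^c)\le C2^{-k}$. Stage $k$ has length $3\cdot2^k$, so (b) follows.

Let $\Sigma_1$ be the policy component of $\Sigma$. Define $R=\theta-\theta^*-D\Sigma_1(M)\xi$ on the whole probability space. Then $|R|\le C|\xi|^2$ on $\mathcal H_k$, and $|R|\le C(1+|\xi|)$ elsewhere. By the Cauchy–Schwarz inequality, $\mathbb E|R|\le C2^{-k}$. Since also $|\mathbb E\xi|\le C2^{-k}$, we obtain $|\mathbb E\theta-\theta^*|\le C2^{-k}$.

If the policies are $C^2$, Taylor's formula now gives

$$|\mathbb EH(\theta)-H(\theta^*)|\le C\big(|\mathbb E\theta-\theta^*|+\mathbb E|\theta-\theta^*|^2\big)\le C2^{-k}. \tag{15}$$

To cover $C^1$ policies, choose the partitions in Lemma 3 so that the definable map $M'\mapsto\pi_{\sigma_1(M')}$ is also $C^3$ on each piece, where $\sigma_1$ is the policy component of $\sigma$. We adopt this choice in Algorithm 2. The preceding argument then applies to the probability table $\pi_\theta$ in place of $\theta$. The average costs are analytic functions of this table on the convex set of positive joint policies. Taylor's formula in the table gives the bound $C2^{-k}$ in (15) again. This proves (c).

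By (1) and this bound, each stage contributes $O(1)$ to $\mathcal R_T$. This proves (d). □

Theorem 3 allows a continuum of solutions, flat minima, and feasible sets with empty interior. The Projection Step removes the components of the estimation error along which the solution map is irregular. The remaining error acts smoothly, and its first-order effect averages out.

### C. Discussions on the feasible solutions

A small modification makes the executed policies exactly feasible, for any number of constraints. This addresses Remark 2 of [1].

**Proposition 2.** *Under Assumption 4, modify Algorithm 2 by adding $kr_k$ to every constraint entry of $\hat M^i$. For almost every feasible $b$, almost surely, $G(\theta_t)<b$ for all large $t$ and $|\theta_t-\theta^*|=\tilde O(t^{-1/2})$.*

*Proof.* Let $M(u)$ be the true model with threshold $b-u\mathbb 1$. The sets $\{u:M(u)\in X_d\}$ and $\{u:M(u)\text{ is admissible}\}$ are definable, so they have finitely many boundary points. Call $b$ exceptional if $0$ is one of these points. The exceptional set is definable, hence measurable, and it meets each line parallel to $\mathbb 1$ in a finite set. By Fubini's theorem it is null.

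For any other feasible $b$ and large $k$, the model $M(kr_k)$ is admissible and lies in the same set $X_d\setminus X_{d-1}$ as $M$. On $\mathcal H_k$, the argument for (14) shows that the output is $\Sigma(M(kr_k)+\xi)$. This is within $Cr_k$ of $\sigma(M(kr_k))$ and within $Ckr_k$ of $\sigma(M)$. Hence $G(\theta)\le b-(k-C)r_k\mathbb 1$. The Borel–Cantelli lemma finishes the proof. □

The unmodified algorithm also has a finite-sample guarantee whose constant does not involve the stratification.

**Proposition 3.** *Under Assumption 4, there is a constant $C_0$, depending only on $N,m,|\mathcal S|,|\mathcal A|,\varrho$, a bound on the costs, and the constants in (1), with the following property. Suppose $k\ge C_0$ and $b-C_0r_k\mathbb 1$ is a feasible threshold. Then, with probability at least $1-C_04^{-k}$, the output of stage $k$ satisfies*

$$G(\theta)\le b+C_0r_k\mathbb 1,\qquad J(\theta)\le V(b-C_0r_k\mathbb 1)+2C_0r_k.$$

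*Proof.* The bound on $\Pr(\mathcal H_k^c)$ involves only the listed quantities. On $\mathcal H_k$, all agents use one model $\tilde M$ with $|\tilde M-M|\le2r_k$. Any stationary row vector $\tilde d$ of $\tilde P^\theta$ satisfies

$$\tilde d-d_\theta=\tilde d(\tilde P^\theta-P^\theta)\sum_{l\ge0}\big((P^\theta)^l-\mathbb 1d_\theta\big)=O(r_k).$$

For $k\ge C_0$, every such $\tilde d$ is positive, so $\tilde P^\theta$ is irreducible. The objective and constraint functions of the two models differ by at most $C_0r_k$, uniformly on $\Theta$. A solution for the tightened threshold is therefore feasible for $\tilde M$. Comparing it with $\sigma(\tilde M)$ proves both inequalities. □

## VI. Analytical Examples

We give two constructions that delimit these results. In both, only agent 1 has more than one action, and all agents have the same costs. The conclusions thus hold for every $N$, and even for centralized algorithms that know the costs.

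### A. Case 1

Let $\mathcal S=\{0,1\}$, $\mathcal A^1=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, $\Theta=[0,1]$, and $u_\phi=(\cos\phi,\sin\phi)$. For an unknown $\phi\in(0,1)$, set

$$\pi_\theta(s,a)=\tfrac14+\tfrac18\langle u_\theta,a\rangle,\qquad P(1|s,a)=\tfrac12-\tfrac14\langle u_\phi,a\rangle.$$

Take $c=s$, $g=0$, and $b=1$. Then $J(\theta)-V(b)=(1-\cos(\theta-\phi))/16$, and the instance is both tame and regular. Let $\Delta_t(\phi)$ be the expected gap of a parameter chosen after $t$ transitions.

**Theorem 4.** *For every algorithm and almost every $\phi$,*

$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t=1}^T\Delta_t(\phi)\ge\frac1{280}.$$

*Proof.* We integrate Le Cam's two-point bound, in the manner of classical results on superefficiency [22]. Let $\epsilon=t^{-1/2}$. For any $\theta$, the gaps under $\phi$ and $\phi+\epsilon$ sum to at least $(1-\cos(\epsilon/2))/8\ge\epsilon^2/70$.

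The transition probabilities lie in $[1/4,3/4]$ and differ by at most $\epsilon/4$. Each step therefore adds at most $\epsilon^2/3$ to the relative entropy. By Pinsker's inequality, the laws of the first $t$ steps are within total variation $1/2$. Thus

$$\Delta_t(\phi)+\Delta_t(\phi+t^{-1/2})\ge\frac1{140t}. \tag{16}$$

Suppose the claim fails. Then there are $\beta<1/280$, $T_0$, and a set $E$ of positive measure on which $\sum_{t\le T}\Delta_t\le\beta\ln T$ for all $T\ge T_0$. The measure of $E\cap(E-t^{-1/2})$ tends to $|E|$. Integrating (16) over this set gives $\int_E\Delta_t\ge(1-o(1))|E|/(280t)$. Summing over $t$ yields a contradiction. □

Since $\Delta_t\le\mathbb E|\theta_t-\phi|^2/32$, the orders of the mean-square error, gap, and regret in Theorem 3 are all optimal. Those in Theorem 2 are optimal up to logarithmic factors.

### B. Case 2

**Theorem 5.** *There are a $C^\infty$ policy class and a family of four-state, one-constraint instances with the following properties. All instances satisfy Assumptions 1 and 2 and share a strictly feasible policy. No algorithm produces policies that converge, on every instance of the family, to a possibly random optimal policy. This holds even for convergence in distribution.*

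*Proof.* The category argument is modeled on the testing obstruction of Dembo and Peres [23]. Choose distinct $p_1,p_2,\dots\in(0,1)$ such that the odd and even subsequences are both dense. The set

$$Z=\{(x,y,z):y=0\}\cup\{(p_n,1/n,n\bmod2):n\ge1\}$$

is closed. By (A5), it is the zero set of a smooth function $w:\mathbb R^3\to[0,1]$. Choose a smooth $v:\mathbb R\to[0,1]$ with $v(-1)=1$ and $v=0$ on $[0,\infty)$.

Let $\theta=(x,y,z)\in[0,1]\times[-1,1]\times[0,1]$, and put

$$(f_1,f_2,f_3,f_4)=(x,\ y,\ z,\ x^2+w(\theta)-3v(y)).$$

In every state, action $j\le4$ has probability $(4+f_j)/30$, and action 5 has the remaining probability. All five are positive, and the policy determines $\theta$ continuously. The variable $\chi_j=30\cdot\mathbf 1\{a=j\}-4$ has mean $f_j$.

The state is $s_t=(\beta_t,\beta_{t-1})$, where the new bits $\beta_t$ are independent Bernoulli variables with unknown mean $p\in(0,1)$. The initial state is fixed. Set $c=-\chi_2$, $g=\chi_4-2\chi_1\beta_t+\beta_t\beta_{t-1}$, and $b=0$. Then

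$$J(\theta)=-y,\qquad G(\theta)=(x-p)^2+w(\theta)-3v(y).$$

Every point with $y=-1$ has $G\le-1$. A point with $y\ge0$ is feasible exactly when $x=p$ and $\theta\in Z$. For $p=p_n$, the unique solution is therefore $(p_n,1/n,n\bmod2)$.

For any algorithm, the expectation $\mathbb E_p[z_t]$ of the third coordinate is a polynomial in $p$, since the output depends on finitely many bits and on randomness whose law is free of $p$. If the algorithm converged for every $p$, these polynomials would converge pointwise. Their limit would be $0$ on one dense set and $1$ on another, so it would be nowhere continuous. This contradicts (A5). □

For general smooth policies, convergence to the solution set in Theorem 1(b) therefore cannot be strengthened to convergence to a single solution.

## VII. Conclusion

This article shows that networked agents can learn globally optimal feasible product policies in spite of a duality gap, and without a unique continuous response to the multiplier. For tame policy classes, the last iterate converges at the optimal rate $1/t$ on every feasible instance. For merely smooth classes, convergence on every instance can be impossible. It remains open whether the rate of Theorem 3 can be attained on all instances with the limited information used by Algorithm 1.

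## Appendix

The proofs use the following published results.

**(A1)** (Burkholder [26].) For martingale differences $D_t$ in a Euclidean space and $q\ge2$, we have $\|\sum_tD_t\|_q\le q(\sum_t\|D_t\|_q^2)^{1/2}$.

**(A2)** A real function on $\mathbb R^m$ that is nonincreasing in each coordinate is Fréchet differentiable almost everywhere [27]. A finite concave function on $\mathbb R^n$ has a second-order Taylor expansion almost everywhere (Alexandrov). The critical values of a $C^\infty$ map between finite-dimensional manifolds form a null set (Sard).

**(A3)** ([28], [29].) In an o-minimal structure, every definable family of nonempty sets has a definable selection. The domain of a definable map has a finite partition into definable embedded $C^3$ submanifolds on which the map is $C^3$. For nonempty definable $Z$, we have $\dim(\overline Z\setminus Z)<\dim Z=\dim\overline Z$.

**(A4)** ([30].) Near any point of an embedded $C^3$ submanifold, the nearest-point projection onto it is single-valued and $C^2$.

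**(A5)** Every closed subset of $\mathbb R^n$ is the zero set of a $C^\infty$ function with values in $[0,1]$ (Whitney). A pointwise limit of continuous real functions on an interval has a point of continuity (Baire).
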